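# Efficient compression and decomposition of a low-rank Gaussian tensor have the same rank exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a random tensor of order $N\ge3$ and side $n$ with $R=\lfloor n^\gamma\rfloor$ Gaussian rank-one components, where $0<\gamma<N-1$. We prove that any polynomial-time scheme which stores it in $o(nR\log n)$ nats, with relative squared error at most a constant below one, yields a polynomial-time algorithm that approximately recovers all factors at every smaller exponent. The converse holds with $O(nR)$ nats. With Gaussian noise of constant relative power, and assuming the tensor PCA conjecture, the common threshold is $\gamma=N/2$, and above it even $o(n^N)$ nats do not suffice in polynomial time.

## 1. Introduction

A tensor of order $N$, side $n$ and rank $R$ has $n^N$ entries but only $NnR$ parameters, which makes the canonical polyadic (CP) decomposition attractive for storing data. Vu [18] showed that, for fixed $R$ and finite-alphabet random factors, almost-lossless storage costs the entropy of the factors. He proposed the model as a benchmark for compression algorithms and raised the problem of lossy compression with continuous factors. He also noted that computing the decomposition is difficult, and that decomposing first and then encoding the factors need not be optimal.

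This raises a basic question. Can an efficient algorithm obtain the savings of the low-rank structure without being able to find that structure? For random tensors of order three, polynomial-time decomposition is known up to rank about $n^{3/2}$ [7, 10]. Higher ranks can be traded for running time [20], and low-degree polynomials fail beyond $n^{N/2}$ in a closely related model [19]. The parameter count, however, promises savings up to rank $n^{N-1}$. A compressor never has to output a factor, so it might bypass the barrier.

We show that it cannot. Let the factors be Gaussian, with or without additive Gaussian noise of constant relative power. Let $\gamma^\star\le N-1$ be the supremum of the exponents $\gamma$ for which all factors of a tensor of rank up to $n^\gamma$ can be approximated in polynomial time. For $R=\lfloor n^\gamma\rfloor$ with $\gamma<N-1$, Theorem 5.3 states the following, without any hardness assumption.

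- If $\gamma<\gamma^\star$, a polynomial-time scheme reaches any distortion above the noise level with $O(nR)$ nats.
- If $\gamma>\gamma^\star$, no polynomial-time scheme with $o(nR\log n)$ nats captures even a constant fraction of the energy of the tensor, although $O(nR)$ nats suffice with unlimited computation.

One always has $\gamma^\star\ge N/2$. For noisy tensors, Theorem 6.2 shows that the tensor PCA conjecture implies $\gamma^\star=N/2$ and extends the second statement to $o(n^N)$ nats.

The difficulty is that the reconstruction produced by an arbitrary scheme need not have low rank and may carry only a small constant fraction of the energy. We first show that a quantizer must create directions outside the span of its input. Running it on many random projections of one tensor therefore reveals part of a hidden $R$-dimensional subspace. A second average over projections turns this weak estimate into one that is accurate in operator norm, and the factors can then be extracted.

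Earlier work compresses data by estimating latent variables [12], or recovers factors from prescribed linear sketches [15]. We know of no earlier reduction from CP decomposition to arbitrary compression. Our extraction step uses the rounding theorem of Ma, Shi and Steurer [10] and follows their approach to the FOOBI algorithm [6]. Amplification by random sub-instances appears in work of Hirahara and Shimizu [9]. The use of a noise operator to compare an arbitrary algorithm with its low-degree part comes from Nagda and Raghavendra [13]. Both of these papers concern planted clique.

Section 2 fixes the model and the tools. Section 3 treats a single factor matrix. Section 4 shows that the hidden subspace determines the factors and gives two examples. Section 5 proves the equivalence, and Section 6 treats noisy tensors.

## 2. Preliminaries

Fix $N\ge3$ and $\theta\ge0$. We write $Y\sim\mathcal T(n,R)$ if
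$$Y=T+\sqrt{\theta R}\,G,\qquad T=[X_1;\dots;X_N]=\sum_{r=1}^R a_{r1}\circ\dots\circ a_{rN},$$
where the entries of $X_i=[a_{1i},\dots,a_{Ri}]\in\mathbb R^{n\times R}$ and of $G$ are independent standard Gaussians. The case $\theta=0$ is the exact CP model. Put
$$u_{ri}=a_{ri}/\|a_{ri}\|,\quad w_r=u_{r2}\otimes\dots\otimes u_{rN},\quad W=[w_1,\dots,w_R],\quad \Pi=WW^T.$$
The unfolding of $T$ along the first mode is $X_1A^T$, where $A$ has columns $a_{r2}\otimes\dots\otimes a_{rN}$.

The norm $\|\cdot\|$ is Euclidean or Frobenius. The symbol $\lesssim$ hides constants and powers of $\log n$, and $c$ denotes a positive constant. "With high probability" means with probability tending to one. An algorithm is *efficient* if it uses polynomially many real arithmetic operations, comparisons, Gaussian samples and singular value decompositions. Parameters such as $\theta$ and $\lfloor n^\gamma\rfloor$ are regarded as given.

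**Definition 2.1.** A *scheme* consists of an encoder $\phi_n$ from tensors to a finite set $\mathcal M_n$ and a decoder $\psi_n$ from $\mathcal M_n$ to arbitrary tensors. They may share a random seed. The size and distortion of the scheme are
$$B_n=\log|\mathcal M_n|,\qquad D_n=\frac{\mathbb E\|Y-\psi_n(\phi_n(Y))\|^2}{\mathbb E\|Y\|^2}.$$
It is *efficient* if both maps are, and *nontrivial* if $\limsup D_n<1$.

**Definition 2.2.** An exponent $\gamma\in(0,N-1)$ is *decomposable* if an efficient algorithm does the following for every sequence $R\le n^\gamma$. Given $R$ and $Y\sim\mathcal T(n,R)$, it returns unit vectors $\hat u_{ri}$ such that, up to signs and a permutation of $r$, $\max_{r,i}\|\hat u_{ri}-u_{ri}\|\to0$ in probability. The supremum of the decomposable exponents is $\gamma^\star=\gamma^\star(N,\theta)$.

The lengths $\|a_{ri}\|$ are independent of the directions, and they all equal $\sqrt n(1+O(n^{-1/3}))$ except with superpolynomially small probability. For $R\le n^\gamma$ with $\gamma<N-1$, and any set $S$ of modes, [17, Theorems 5.62 and 5.48] give
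$$\mathbb E\|W^TW-I\|_{op}\le n^{-c},\qquad \mathbb E\Big\|\sum_r\bigotimes_{i\in S}u_{ri}u_{ri}^T\Big\|_{op}\lesssim1+\frac R{n^{|S|}}.\tag{2.1}$$

**Normalizing a scheme.** Take a nontrivial scheme with $B_n=o(n^N)$ and reconstruction $\hat Y$. Let $F(Y)=\pm\hat Y/\|\hat Y\|$, with the sign chosen so that $\langle F,Y\rangle\ge0$, and let $F=0$ if $\hat Y=0$. For each seed, $F$ takes at most $2|\mathcal M_n|$ values. The Gaussian maximal inequality therefore gives
$$|\mathbb E\langle F,G\rangle|\le\sqrt{2\log(2|\mathcal M_n|)}=o(n^{N/2}),\tag{2.2}$$
however the input of $F$ depends on $G$.

We have $\langle F,Y\rangle^2\ge\|Y\|^2-\|Y-\hat Y\|^2$ and $\mathbb E\|Y\|^4=O(R^2n^{2N})$. By Hölder's inequality, $\mathbb E\langle F,Y\rangle\ge c\sqrt{Rn^N}$. Hence, for some $\varepsilon_0>0$ and all large $n$,
$$\mathbb E\langle F(Y),T\rangle\ge\varepsilon_0\sqrt{Rn^N}.\tag{2.3}$$

**Hermite expansions.** A square-integrable tensor-valued function of a standard Gaussian vector $g$ expands in Hermite tensors:
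$$f=\sum_k\hat f_k\cdot H_k(g),\qquad \hat f_k=\frac{\mathbb E[f\otimes H_k]}{k!},\qquad \mathbb E\|f\|^2=\sum_kk!\,\|\hat f_k\|^2.$$
The operator $U_\rho f(g)=\mathbb E_{g'}f(\rho g+\sqrt{1-\rho^2}\,g')$ multiplies $\hat f_k$ by $\rho^k$.

For matrix-valued $f$, a *flattening* of $\hat f_k$ attaches some of its $k$ Gaussian indices to the row index and the others to the column index. Let $|\hat f_k|$ be the largest operator norm of a flattening. The next lemma is standard. Its second part is the iterated matrix Khintchine inequality [8].

**Lemma 2.3.** For fixed $k$ and dimensions polynomial in $n$,
$$|\hat f_k|=O(\sup\|f\|_{op}),\qquad \mathbb E\|\hat f_k\cdot H_k(g)\|_{op}\lesssim|\hat f_k|.$$

*Proof.* Attach $H_j$ to the rows and $H_l$ to the columns of $\mathbb E[f\otimes H_j\otimes H_l]$. By Cauchy–Schwarz this matrix has norm at most $\sqrt{j!\,l!}\sup\|f\|_{op}$. The Hermite product formula writes $H_j\otimes H_l$ as $H_{j+l}$ plus lower Hermite tensors multiplied by identity matrices joining rows to columns. Such identities do not change the operator norm, so the first bound follows by induction.

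For the second, write $g=(g_1+\dots+g_k)/\sqrt k$ with independent standard $g_j$. Then $H_k(g)=k^{k/2}\,\mathbb E[g_1\otimes\dots\otimes g_k\mid g]$. Use Jensen's inequality, and then apply
$$\mathbb E\Big\|\sum_\alpha \xi_\alpha V_\alpha\Big\|_{op}\lesssim\Big\|\sum V_\alpha V_\alpha^T\Big\|_{op}^{1/2}+\Big\|\sum V_\alpha^TV_\alpha\Big\|_{op}^{1/2}$$
from [16] to $\xi=g_1,\dots,g_k$ in turn. ∎

Let $\Gamma_1,\dots,\Gamma_n$ be independent copies of a centered Gaussian matrix $\Gamma=\sum_\alpha\xi_\alpha V_\alpha$. Put $v_1=\|\mathbb E\Gamma\Gamma^T\|_{op}$ and $v_2=\|\mathbb E\Gamma^T\Gamma\|_{op}$. Lemma 2.3 gives
$$\mathbb E\Big\|\frac1n\sum_k\Gamma_k\otimes\Gamma_k^T-\mathbb E\,\Gamma\otimes\Gamma^T\Big\|_{op}\lesssim\sqrt{\frac{v_1v_2}n}+\frac{v_1+v_2}n.\tag{2.4}$$
Indeed, the coefficient is the symmetrization of $\delta_{kl}V_\alpha\otimes V_\beta^T/n$, whose four flattenings have norms $\sqrt{v_1v_2/n}$ (twice), $v_1/n$ and $v_2/n$.

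**Random projections.** Let the $P_i$ be independent uniform $n_i\times m_i$ matrices with orthonormal rows. We write $P$ for the operator that applies $P_i$ to every index of mode $i$ of an array and leaves other indices unchanged. Thus $X_i$ has one index of mode $i$, and $G$ has one index of each mode. Applying $P$ to a tensor from our model with sides $m_i$ gives exactly the model with sides $n_i$. Since $H_k(Pg)=PH_k(g)$, the $k$-th Hermite coefficient of $\mathbb E_PP^Tf(Pg)$ is $\mathbb E P^T\hat f_k$.

**Lemma 2.4.** Fix integers $s_i\ge0$. If a deterministic array $V$ has at least $s_i$ indices of mode $i$ for each $i$, then
$$\|\mathbb EP^TV\|\le O(1)\prod_i(n_i/m_i)^{s_i/4}\,\|V\|.$$
The same holds in operator norm for every arrangement of $V$ as a matrix. The constant depends only on the $s_i$.

*Proof.* By Cauchy–Schwarz, applied to rows and columns in the matrix case, it suffices to prove
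$$\|\mathbb EP^TP\|_{op}\le O(1)\prod_i(n_i/m_i)^{s_i/2}.$$
Projecting further indices only decreases $P^TP$, so assume there are exactly $s_i$ of mode $i$. For independent copies $P^{(t)}$,
$$\|\mathbb EP^TP\|_{op}^q\le\mathbb E\prod_{t=1}^{q-1}\|P^{(t)}P^{(t+1)T}\|_{op}.$$
The factors are independent by rotation invariance. Letting $q\to\infty$ bounds $\|\mathbb EP^TP\|_{op}$ by $\prod_i\mathbb E\|P_i^{(1)}P_i^{(2)T}\|_{op}^{s_i}$. Each matrix here is an $n_i\times n_i$ corner of a Haar orthogonal matrix. Its bilinear forms at unit vectors are subgaussian with variance $O(1/m_i)$, so a net argument bounds its $s_i$-th moment by $O((n_i/m_i)^{s_i/2})$. ∎

## 3. Compression of a single factor matrix

We start with the information-theoretic step, which involves no tensors. Suppose we hold $n_1$ Gaussian rows of length $R\gg n_1$, and we repeatedly give $n$ random combinations of them to a quantizer. All inputs lie in a space of dimension $n_1$. We show that the outputs nevertheless spread over $Rn^{-o(1)}$ dimensions.

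**Theorem 3.1.** Fix $\varepsilon,\kappa,\gamma>0$ and a nonnegative sequence $b=o(\log n)$. There is a sequence $\eta=n^{-o(1)}$ in $(0,1)$ such that the following holds for large $n$.

Let $R\le n^\gamma$, $p\ge R$ and $n_1\ge n^{1+\kappa}$. Let $Z\in\mathbb R^{n\times p}$ be standard Gaussian, and let $X$ consist of its first $R$ columns. Suppose $Q:\mathbb R^{n\times p}\to\mathbb R^{n\times R}$ takes at most $e^{bnR}$ values and satisfies
$$\|Q\|^2\le nR,\qquad\mathbb E\langle Q(Z),X\rangle\ge\varepsilon nR.$$
For standard Gaussian $Z^+\in\mathbb R^{n_1\times p}$, with $P$ acting on its rows, put
$$C(Z^+)=\frac1n\mathbb E_P\,Q(PZ^+)^TQ(PZ^+).$$
Then the eigenvalues of $C$, in decreasing order, satisfy $\mathbb E\sum_{j>\eta R}\lambda_j(C)\ge\eta R$.

*Proof.* Necessarily $\varepsilon\le1$. By Lemma 2.4, the part of $C$ of Hermite degree above $d$ has $L^2$ norm $O(n^{-\kappa d/4}R)$. Fix a constant $d\ge1$ making this at most $1/n$. Set
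$$\iota=(\varepsilon/5d)^2,\qquad t_0=e^{-(1+b)/\iota},\qquad\eta=(\varepsilon t_0/2)^2.$$
Suppose the conclusion fails. Let $L$ project onto the top $\lfloor\eta R\rfloor$ eigenvectors of $C(Z^+)$.

We first show that $L$ still captures the outputs after a small perturbation. Let $Z^+_\rho=\rho Z^++t\Xi^+$, where $t=\sqrt{1-\rho^2}$ and $\Xi^+$ is an independent copy of $Z^+$. Define
$$g(\rho)=R^{-1}\,\mathbb E\operatorname{tr}\big[C(Z_\rho^+)(I-L)\big].$$
On $[-1,1]$ this function takes values in $[0,1]$ and lies within $1/n$ of a polynomial of degree $d$. By assumption $g(1)<\eta$. Markov's inequality for derivatives of polynomials gives, for $\rho\ge0$ and $t\ge t_0$,
$$g(\rho)\le\eta+2d^2(1-\rho)+2/n\le4d^2t^2.\tag{3.1}$$

Next we find a scale at which the quantizer reveals little about the perturbation. Put $Z=PZ^+$, $\Xi=P\Xi^+$ and $Q_t=Q(\rho Z+t\Xi)$. The matrix $\Xi$ is standard Gaussian and independent of $(Z^+,P)$. Let
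$$J(t)=\mathbb E\big\|\mathbb E[\Xi\mid Z,Q_t]\big\|^2,\qquad f_q(Z)=\Pr\{Q_t=q\mid Z\}.$$
Gaussian integration by parts gives $\nabla f_q=(\rho/t)f_q\,\mathbb E[\Xi\mid Z,Q_t=q]$. With $\rho=e^{-s}$, de Bruijn's identity [1] yields
$$\frac{d}{ds}H(Q_t\mid Z)=\sum_q\mathbb E\frac{\|\nabla f_q\|^2}{f_q}=\frac{\rho^2}{t^2}J(t).$$
Since $\rho^2ds=t\,dt$ and $0\le H(Q_t\mid Z)\le bnR$, we obtain $\int_0^1J(t)\,dt/t\le bnR$. Hence $J(t)\le\iota nR$ for some $t\in[t_0,1)$.

Fix this $t$, and let $\xi$ consist of the first $R$ columns of $\Xi$. Because $\mathbb E[\Xi\mid\rho Z+t\Xi]=t(\rho Z+t\Xi)$,
$$t\varepsilon nR\le\mathbb E\langle Q_t,\xi\rangle=\mathbb E\langle Q_t,\xi L\rangle+\mathbb E\langle Q_t(I-L),\xi\rangle.$$
The first term on the right is at most $\sqrt\eta\,nR$, since $L$ is independent of $\xi$. In the second, condition on $(Z^+,P,Q_t)$, which replaces $\xi$ by $\mathbb E[\xi\mid Z,Q_t]$. That term is therefore at most $\sqrt{nR\,g(\rho)J(t)}$. By (3.1),
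$$t\varepsilon\le\sqrt\eta+2dt\sqrt\iota\le\tfrac9{10}t\varepsilon,$$
a contradiction. ∎

**Remark 3.2.** The proof searches through polynomially small scales $t$, and each informative dyadic scale costs a constant times $nR$ nats. This is where the restriction to size $o(nR\log n)$ arises.

## 4. Examples of estimating the component subspace

By (2.1), $\Pi$ is close to the projector onto the span of the $w_r$. Before giving two examples of estimating it, we show that an accurate estimate determines the factors efficiently for every $\gamma<N-1$. We use the following result.

**Theorem 4.1** ([10, Theorem 5.2]). For each fixed $\ell$ there is a randomized polynomial-time algorithm with the following property. Let $\delta$ be sufficiently small and let $h$ be a polynomial map of degree at most $\ell$. Let $\mathcal C$ be a system of polynomial inequalities with $R$ solutions whose images $w_r$ under $h$ are unit vectors satisfying $\|\sum_r w_rw_r^T\|_{op}\le1+\delta$. Suppose that
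$$\sum_r\langle w_r,h(x)\rangle^4\ge(1-\delta)\|h(x)\|^4$$
has a degree-$\ell$ sum-of-squares proof from $\mathcal C$. Given $\mathcal C$ and $h$, the algorithm returns $R$ unit vectors which, up to signs, are within Hausdorff distance $O(\sqrt\delta)$ of $\{w_r\}$.

Repetition and a majority vote make its success probability tend to one.

**Lemma 4.2.** Let $R\le n^\gamma$ with $\gamma<N-1$, and let $\delta=1/\log n$. Suppose that from $Y\sim\mathcal T(n,R)$ one can efficiently compute a symmetric $\hat\Pi$ with $\|\hat\Pi-\Pi\|_{op}\le\delta$ with high probability. Then all factors can be efficiently recovered in the sense of Definition 2.2.

*Proof.* Fix a mode $i\ge2$. Write $b_r=u_{ri}$ and $c_r=\bigotimes_{j\ne1,i}u_{rj}$. On the space containing the vectors $y_r=c_r\otimes b_r\otimes c_r$, let $\Pi_L$ and $\Pi_R$ act as $\Pi$ on the first two and the last two factors. Then
$$\Pi_L\Pi_R=\sum_ry_ry_r^T+(W\otimes I)\Delta(I\otimes W)^T,\qquad \Delta=\sum_{r\ne s}\langle b_r,b_s\rangle\,e_rc_r^T\otimes c_se_s^T.$$

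Condition on the $c_r$ and apply (2.4) to $\Gamma_k=\sum_ra_{ri}(k)\,e_rc_r^T$. Here $v_1=1$ and $v_2\lesssim1+R/n^{N-2}$, so the bound is $n^{-c}$. The terms with $r=s$ have total norm $\max_r|\|a_{ri}\|^2/n-1|$. Normalizing the $a_{ri}$ multiplies the remaining matrix on both sides by bounded diagonal matrices. Thus $\|\Delta\|_{op}\le\delta$ with high probability.

Orthogonal projectors $E,E'$ satisfy $\frac12(EE'+E'E)\succeq\frac32(E+E')-2I$, as is seen by expanding $(2I-E-E')^2\succeq0$. Consequently, with high probability,
$$\sum_ry_ry_r^T\succeq\tfrac32(\Pi_L+\Pi_R)-(2+O(\delta))I.\tag{4.1}$$

Take $h(x)=x_2\otimes\dots\otimes x_N$, with the constraints $\|x_j\|^2=1$ and $h^T\hat\Pi h\ge1-\delta$. Every $(u_{r2},\dots,u_{rN})$ is a solution. Put
$$\beta_{rj}=\langle u_{rj},x_j\rangle^2,\qquad\omega_r=\prod_{j\ge2}\beta_{rj},\qquad p_{ri}=\prod_{j\ne1,i}\beta_{rj}.$$
The constraints imply $1-2\delta\le\sum_r\omega_r\le1+\delta$. Evaluate (4.1) at $z\otimes x_i\otimes z$, where $z=\bigotimes_{j\ne1,i}x_j$. This gives $\sum_r\omega_rp_{ri}\ge1-O(\delta)$. Moreover,
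$$\omega_r-p_{r2}-p_{r3}+1=(1-p_{r2})(1-p_{r3})+\omega_r\Big(1-\prod_{j\ge4}\beta_{rj}\Big)\ge0.$$
Multiplying by $\omega_r$ and summing yields $\sum_r\omega_r^2\ge1-O(\delta)$.

Every step has a sum-of-squares proof of bounded degree. We used only semidefinite matrix inequalities and products of the $\beta_{rj}$ and $1-\beta_{rj}$, which are sums of squares modulo $\|x_j\|^2=1$.

Theorem 4.1 now recovers the $w_r$, and leading singular vectors of their unfoldings give the $u_{ri}$ for $i\ge2$. Repeat with the first two modes of $Y$ exchanged. Match the two lists by their third factors, which are pairwise nearly orthogonal with high probability. ∎

*Example 1: ranks below $n^{N/2}$.* Let $j=\lfloor(N-1)/2\rfloor$. Arrange the $k$-th slice of $Y/n^{(N-1)/2}$ as an $n^j\times n^{N-1-j}$ matrix $\Gamma_k$. Given $X_2,\dots,X_N$, these are independent copies of a centered Gaussian matrix $\Gamma$. After exchanging its two column factors, $\mathbb E\,\Gamma\otimes\Gamma^T$ equals
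$$(AA^T+\theta RI)/n^{N-1},$$
which is within $n^{-c}$ of $\Pi$ with high probability. Also $v_1\lesssim1+R/n^j$ and $v_2\lesssim1+R/n^{N-1-j}$. The bound (2.4) is therefore $n^{-c}$ whenever $R\le n^\gamma$ with $\gamma<N/2$. By Lemma 4.2,
$$\gamma^\star\ge N/2.\tag{4.2}$$
This agrees with the exponent obtained for symmetric tensors of orders three and four in [6, 10].

*Example 2: the span of the slices.* Suppose $\theta=0$, and let $M$ project onto the span of the $n$ slices of $Y$. Its range lies inside the desired subspace, but $\operatorname{tr}(W^TMW)\le n(1+o(1))$ with high probability. For $R\gg n$ it captures only a fraction $n/R$ of that subspace. Theorem 3.1 will let us raise this fraction to $n^{-o(1)}$.

## 5. Compression of a tensor of growing rank

Fix $0<\gamma'<\gamma<N-1$. As $m\to\infty$, set
$$n=\lceil m^{\gamma'/\gamma}\rceil,\qquad R=\lfloor n^\gamma\rfloor,\qquad n_1=\lceil\sqrt{mn}\rceil,\qquad K=m/n.$$
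Both $K$ and $n_1/n$ grow as positive powers of $n$. We will use a scheme for side $n$ to decompose a tensor of side $m$. The first lemma provides a weak estimate of the subspace.

**Lemma 5.1.** Suppose $\mathcal T(n,R)$ has an efficient nontrivial scheme of size $o(nR\log n)$. Then there is a function $M$, from tensors with sides $(n_1,n,\dots,n)$ to symmetric $n^{N-1}\times n^{N-1}$ matrices, such that
$$0\preceq M\preceq I,\qquad\operatorname{tr}M\le R,\qquad\mathbb E\operatorname{tr}\big(A^TM(Y^+)A\big)\ge Rn^{N-1-o(1)},\tag{5.1}$$
where $Y^+$ follows our model with these sides. It is efficiently computable to any inverse polynomial accuracy.

*Proof.* Unfold the map $F$ of (2.3) along the first mode, and define
$$S=R\,\mathbb E_{P_1}F(P_1Y^+)^TF(P_1Y^+),\qquad M=\mathbb E_{\rm seed}\min(S,I),$$
where the minimum is applied to eigenvalues. The first two properties follow from $\operatorname{tr}S\le R$. Sampling approximates both expectations, since $\min(\cdot,I)$ is Lipschitz in Frobenius norm.

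Condition on the seed and on $X_2,\dots,X_N$. A tensor of side $n$ is then a function of the standard Gaussian matrix $Z=[X_1,G]$, with $G$ unfolded. Put $Q=\sqrt{nR}\,FA/\|A\|_{op}$. Then $\|Q\|^2\le nR$, and the matrix of Theorem 3.1 is $C=A^TSA/\|A\|_{op}^2$.

Let $e\in[-1,1]$ be the conditional expectation of $\langle Q,X_1\rangle/(nR)$. By (2.3), $\mathbb E[e\|A\|_{op}]\ge\varepsilon_0n^{(N-1)/2}$. By (2.1), $\|A\|_{op}/n^{(N-1)/2}\to1$ in $L^1$. Hence, with probability bounded away from zero, $e\ge\varepsilon_0/4$ and $\|A\|_{op}^2\ge n^{N-1}/2$. Theorem 3.1 applies on this event.

At most $\eta R$ eigenvalues of $S$ exceed $1/\eta$. Thus $\min(S,I/\eta)$ is positive semidefinite and differs from $S$ by a matrix of rank at most $\eta R$. Since $\min(S,I)\succeq\eta\min(S,I/\eta)$, Weyl's inequalities give
$$\operatorname{tr}\big(A^T\min(S,I)A\big)\ge\eta\,\|A\|_{op}^2\sum_{j>\eta R}\lambda_j(C).$$
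Taking expectations gives at least $c\eta^2Rn^{N-1}$. ∎

The matrix $M$ may consist mostly of error. The next lemma removes that error, whatever its form. For a matrix on $(\mathbb R^m)^{\otimes(N-1)}$, let $(\cdot)^\circ$ be the orthogonal projection onto the matrices whose partial trace over each mode vanishes. It increases the operator norm by at most a factor $2^{N-1}$, also when further row and column indices are present.

**Lemma 5.2.** Let $M$ satisfy (5.1), let $Y\sim\mathcal T(m,R)$, and let $P$ project to sides $(n_1,n,\dots,n)$. Define
$$\overline M=K^{N-1}\big(\mathbb E_P\,P^TM(PY)P\big)^\circ.$$
Then there is a deterministic $\alpha\ge n^{-o(1)}$ such that $\|\overline M-\alpha\Pi\|_{op}\le n^{-c}$ with high probability.

*Proof.* Expand $\overline M$ in Hermite tensors of $(X_1,\dots,X_N,G)$. Split each coefficient into blocks according to the array to which each Gaussian index refers. Rotating a mode of $Y$ rotates the same mode of $\overline M$, so each block is invariant under the orthogonal group of each mode.

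In a mode $i\ge2$, a block has two output indices. If it has no other index of that mode, invariance and the vanishing partial trace force it to be zero. If it has exactly one other, invariance under $-I$ does so. Every nonzero block therefore has at least four indices of each mode $i\ge2$. Call a block *principal* if it has exactly four of each such mode and none of mode 1.

*Nonprincipal blocks.* Each nonzero one has at least one further index. By Lemmas 2.3 and 2.4, in any fixed degree its flattenings have norm
$$O\big(K^{N-1}K^{-(N-1)}K^{-1/8}\big).$$
Lemma 2.3 then shows that the nonprincipal blocks up to a fixed degree $d$ contribute $\lesssim K^{-1/8}$ in expected operator norm. Since $\|M\|^2\le R$, Lemma 2.4 bounds the $L^2$ norm of all degrees above $d$ by $O(K^{N-1-d/8}\sqrt R)$. This is at most $1/n$ for a large constant $d$.

*The principal part.* It does not involve $X_1$ or $G$, and it is quadratic in each other $X_i$. By Lemma 2.4 its $L^2$ norm is $O(\sqrt R)$. Orthogonally invariant tensors with four indices are spanned by the three pairings, so this part is a linear combination of the matrices $\bigotimes_{i\ge2}(a_{r_ii}a_{s_ii}^T)^\circ$.

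The tensor $Y$ is unchanged when $a_{r1}$ and $a_{ri}$ both change sign. Averaging over these changes leaves only the terms with $r_i=s_i$ for all $i$. It is also unchanged when its components are permuted. Writing $h_{ri}=(a_{ri}a_{ri}^T)^\circ/m$, the principal part is therefore
$$\sum_\pi\alpha_\pi\Phi_\pi,\qquad\Phi_\pi=\sum_{(r_2,\dots,r_N)\text{ with equality pattern }\pi}\ \bigotimes_{i\ge2}h_{r_ii},$$
where $\pi$ ranges over partitions of $\{2,\dots,N\}$. Distinct summands are orthogonal in $L^2$, and each has norm $1+o(1)$. Hence $\alpha_\pi=O(R^{(1-k)/2})$ if $\pi$ has $k$ parts.

Suppose $k\ge2$, and put $\Psi_S=\sum_r\bigotimes_{i\in S}h_{ri}$. Conditionally on typical lengths, the $h_{ri}$ are independent, centered and bounded, with $\mathbb Eh_{ri}^2\preceq O(1/m)I$. The matrix Bernstein inequality [16] gives, with high probability,
$$\|\Psi_S\|_{op}\lesssim1+\sqrt{R/m^{|S|}}.$$
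By inclusion–exclusion, $\Phi_\pi$ is a bounded linear combination of the products $\bigotimes_{S\in\pi'}\Psi_S$, where $\pi'$ has at most $k$ parts. Expand $\prod_{S\in\pi'}(1+\sqrt{R/m^{|S|}})$. A term that takes the square root from no part, from some but not all parts, or from all parts is at most, respectively,
$$1,\qquad R^{(k-1)/2}m^{-1/2},\qquad R^{(k-1)/2}\sqrt{R/m^{N-1}}.$$
Thus $\|\alpha_\pi\Phi_\pi\|_{op}\le n^{-c}$.

Only $\alpha\Phi$ remains, where $\Phi=\Psi_{\{2,\dots,N\}}$ and $\alpha=O(1)$. Expanding $h_{ri}=(\|a_{ri}\|^2/m)(u_{ri}u_{ri}^T-I/m)$ and using (2.1) gives $\|\Phi-\Pi\|_{op}\le n^{-c}$ with high probability.

*The size of $\alpha$.* Put $b_{ri}=P_ia_{ri}$. By orthogonality,
$$(1+o(1))\alpha R=\mathbb E\langle\overline M,\Phi\rangle=\frac1{n^{N-1}}\,\mathbb E\Big\langle M(PY),\sum_r\bigotimes_{i\ge2}\Big(b_{ri}b_{ri}^T-\frac{\|a_{ri}\|^2}mI\Big)\Big\rangle.$$
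Expand the tensor product. The term with no identity contributes at least $Rn^{-o(1)}$ by (5.1). Since $M\succeq0$ and $\operatorname{tr}M\le R$, (2.1) bounds each other term in absolute value by $\lesssim R(1/n+R/n^{N-1})$. Hence $\alpha\ge n^{-o(1)}$. ∎

We can now state the main result.

**Theorem 5.3.** Let $N\ge3$, $\theta\ge0$, $0<\gamma<N-1$ and $R=\lfloor n^\gamma\rfloor$. For the source $\mathcal T(n,R)$:

1. For every $D>\theta/(1+\theta)$ there is a scheme of size $O(nR)$ with $\limsup D_n\le D$. If $\gamma<\gamma^\star$, it can be taken to be efficient.
2. If an efficient nontrivial scheme of size $o(nR\log n)$ exists, then every $\gamma'\in(0,\gamma)$ is decomposable. In particular, no such scheme exists when $\gamma>\gamma^\star$.

*Proof.* We begin with achievability, for $\gamma<\gamma^\star$. Fix a small $\delta>0$. By rounding and unary coding, a vector in $\mathbb R^k$ of norm at most $\rho$ can be stored to accuracy $\delta\rho$ in $O(k/\delta)$ nats.

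Cut $Y$ into $2^N$ cubes of side $n'=\lfloor n/2\rfloor$, discarding a vanishing fraction of the entries. The *partner* of a cube has the same indices in modes $2,\dots,N$ and the other half of mode 1. To encode a cube, decompose its partner and store the $\hat u_{ri}$, $i\ge2$, to accuracy $\delta$. Their tensor products span a space $V$ of dimension at most $R$.

Given the partner and $X_2,\dots,X_N$, the slices of the cube are centered Gaussians with covariance $AA^T+\theta RI$, where $A$ now refers to the cube. Projecting them onto $V$ leaves expected squared error at most
$$(\theta+O(\delta^2)+o(1))\,R\,n'^N.$$
Store the at most $n'R$ coordinates of the projections in an orthonormal basis of $V$, using $\rho^2=\mathbb E\|Y\|^2/\delta$. If $\|Y\|>\rho$, reconstruct zero. By the fourth moment bound on $\|Y\|$, these two steps add $O(\delta)$ to the distortion. The size is $O(nR)$, and $D_n\le\theta/(1+\theta)+O(\delta)+o(1)$.

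Without a time constraint, the encoder instead samples factors from their conditional law given $Y$. They have the same joint law with $Y$ as the true factors, so the same bound holds for every $\gamma$.

For part 2, suppose we are given a sample of $\mathcal T(m,R')$ with $R'\le m^{\gamma'}$. Define $n$ and $R\ge R'$ as at the start of this section. Add an independent sample of $\mathcal T(m,R-R')$ with known factors, obtaining $Y\sim\mathcal T(m,R)$. Approximate $\overline M$ by sampling. By Lemmas 5.1 and 5.2, $\overline M/\|\overline M\|_{op}$ is within $m^{-c}$ of $\Pi$ with high probability. Lemma 4.2 recovers all $R$ components, and we delete those that match the added ones. ∎

**Remark 5.4.** The proof uses the Gaussian law of the factors, and we do not claim Theorem 5.3 for finite alphabets. There, a scheme of size $O(nR)$ may return its input unchanged, so its reconstructions supply no new directions. For $\theta=0$, the theorem does not determine the value of $\gamma^\star$, nor does it exclude efficient schemes of size between $nR\log n$ and $n^N$.

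## 6. Compression of a noisy tensor

For $\theta>0$, both questions at the end of Remark 5.4 can be answered under the tensor PCA conjecture [11]. See [3, 5] for reductions supporting that conjecture. We assume it in the following form, for efficient algorithms as defined in Section 2.

**Hypothesis 6.1.** Let $v_1,\dots,v_N$ be independent and uniform in $\{\pm1\}^n$. For every fixed $c>0$, no efficient test distinguishes $G$ from $n^{-N/4-c}\,v_1\circ\dots\circ v_N+G$ with both error probabilities tending to zero.

We cannot simply argue that $Y$ looks like Gaussian noise, because a polynomial of degree four already detects the low-rank structure at these ranks [19]. Instead we compare the scheme with its own low-degree part, in the manner of [13].

**Theorem 6.2.** Assume Hypothesis 6.1. Let $\theta>0$, $N/2<\gamma<N-1$ and $R=\lfloor n^\gamma\rfloor$. Then $\mathcal T(n,R)$ has no efficient nontrivial scheme of size $o(n^N)$. The same holds when the factor entries are uniform signs. Consequently, $\gamma^\star(N,\theta)=N/2$.

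*Proof.* Suppose such a scheme exists. The derivation of (2.2) and (2.3) is valid for both factor laws. Put
$$\sigma=\sqrt{\theta R},\qquad c=\tfrac13(\gamma/2-N/4),\qquad\rho=n^{-c},\qquad\lambda=n^{-N/4-c}.$$
Write $T=T_1+T'$, where $T_1$ is the first component. Define $f(y)=\mathbb EF(T'+\sigma y)$, averaging over $T'$ and the seed. For a constant $d$, let
$$p(y)=\sum_{k\le d}\rho^k\hat f_k\cdot H_k(y),\qquad\Delta(y)=\|U_\rho f(y)-p(y)\|.$$
Sampling estimates $U_\rho f$ and the coefficients of $p$. Thus $\Delta$ is efficiently computable to inverse polynomial accuracy on inputs of polynomial norm.

Since $\|f\|\le1$, we have $\mathbb E\Delta(G)^2\le\rho^{2d}$. For large enough $d$,
$$\Pr\{\Delta(G)>n^{-N}/2\}\le n^{-7N}.\tag{6.1}$$

Now let $y_1=G+T_1/(\sigma\rho)$. By (2.3) and symmetry,
$$\mathbb E\langle U_\rho f(y_1),T_1\rangle\ge\varepsilon_0\sqrt{n^N/R}.$$
For an independent copy $\tilde T_1$, we have $\|\mathbb ET_1^{\otimes l}\|^2=\mathbb E\langle T_1,\tilde T_1\rangle^l=O(n^{Nl/2})$. Since $\mathbb EH_k(G+v)=v^{\otimes k}$,
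$$\mathbb E\langle p(y_1),T_1\rangle=\sum_{k\le d}\sigma^{-k}\langle\hat f_k,\mathbb ET_1^{\otimes(k+1)}\rangle=o\big(\sqrt{n^N/R}\big).$$
Here the term $k=0$ vanishes. The term $k=1$ equals $\mathbb E\langle f(G),G\rangle/\sigma$ and is bounded by (2.2). Each later term is $O\big((n^{N/2}/\sigma)(n^{N/4}/\sigma)^{k-1}\big)$.

We also have $\mathbb E\|p(y_1)\|^2=O(1)$. To see this, expand $H_k(G+v)$ into the tensors $H_{k-l}(G)\otimes v^{\otimes l}$. Each resulting term has second moment $O(\sigma^{-2l}\|\mathbb ET_1^{\otimes2l}\|)=O(1)$.

It follows that $\mathbb E[\Delta(y_1)\|T_1\|]\ge\frac12\varepsilon_0\sqrt{n^N/R}$, while $\mathbb E\Delta(y_1)^2=O(1)$ and $\mathbb E\|T_1\|^4=O(n^{2N})$. Hölder's inequality gives
$$\Pr\{\Delta(y_1)>n^{-N}\}\ge\Omega(R^{-2})\ge2n^{-2N}.\tag{6.2}$$

It remains to amplify the gap between (6.1) and (6.2). Given a tensor PCA instance $y_0$ with signal strength $\lambda$, draw
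$$y=s\,Oy_0+\sqrt{1-s^2}\,G',\qquad s=\min\Big\{\frac12,\frac{\|\tilde T_1\|}{\sigma\rho\lambda n^{N/2}}\Big\},$$
with fresh $G'$, $\tilde T_1$ and $O$. In each mode, $O$ applies an independent Haar rotation for Gaussian factors, or independent coordinate signs for sign factors.

If $y_0$ is pure noise, so is $y$. Otherwise $y$ has the law of $y_1$ up to exponentially small total variation, because $\sigma\rho\lambda\to\infty$.

In the latter case, fix the spike. Let $q(G)$ be the probability that $\Delta(y)>n^{-N}$, given the noise $G$ of $y_0$. Since $s\le1/2$, we can write $q=U_{1/2}\chi$ with $0\le\chi\le1$, and (6.2) gives $\mathbb E\chi\ge n^{-2N}$. Borell's reverse hypercontractive inequality [2, 14] states that $\mathbb E[g\,U_{1/2}\chi]\ge(\mathbb E\sqrt g)^2(\mathbb E\sqrt\chi)^2$ for $g\ge0$. Taking $g$ to be the indicator of $\{q<n^{-5N}\}$ shows that this event has probability at most $n^{-N}$.

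Draw $n^{6N}$ copies of $y$. Declare a spike if the estimate of $\Delta(y)$ exceeds $\frac34n^{-N}$ for one of them. By (6.1) and the bound on $q$, both error probabilities tend to zero, contradicting Hypothesis 6.1.

The value of $\gamma^\star$ now follows from (4.2) and part 1 of Theorem 5.3. ∎

The order $n^N$ cannot be improved, since rounding the entries reaches any fixed positive distortion with $O(n^N)$ nats (cf. [4]).
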